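# Exact and Parameter-Free Average-Reward Reinforcement Learning for All Omega-Regular Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

In a continuing task, an agent learns from one unending interaction with its environment, and average reward is the natural criterion. Kazemi et al. (2026) translated ω-regular specifications into average rewards so that the product with a communicating Markov decision process (MDP) stays communicating. Standard model-free algorithms can then learn without resets. Their translation covers only absolute liveness specifications, and its guarantee requires a penalty beyond a threshold that depends on the unknown transition probabilities.

We remove both restrictions. For every ω-regular specification, given as a good-for-MDP Büchi automaton, we construct in polynomial time one reward machine that works for all communicating MDPs on the given states and actions. The product is communicating, and every optimal positional strategy yields a finite-memory strategy whose satisfaction probability is exactly maximal. The machine obtains its penalties from the environment's own rare transitions, and it evaluates strategies over a random horizon whose law they cannot influence. The method also handles a secondary mean-payoff objective, exactly and without parameters whenever the specification can be satisfied almost surely. We prove that the machine must grow with the environment, and that no exact parameter-free lexicographic translation of this kind exists in general.

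## 1 Introduction

Reinforcement learning (RL) optimizes a numerical reward, while the requirements on a long-running system are more easily stated in temporal logic. A translation from logic to rewards makes existing RL algorithms available for such requirements. In a *continuing* task the environment is never reset, so the translation has an extra duty. The product of the environment and the reward machine should be *communicating*, so that one trajectory can explore all of it.

Kazemi et al. (2026) gave such a translation for *absolute liveness* specifications, the nonempty languages closed under adding finite prefixes. Their machine rewards accepting transitions of a Büchi automaton and lets the agent restart the automaton for a reward $c<0$. Their main theorem states that Differential Q-learning finds an optimal strategy if $c$ is suitably chosen.

### 1.1 Why Go Beyond Absolute Liveness?

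Absolute liveness excludes every requirement that a finite prefix can violate. Safety and reach-avoid tasks are among these. It also forces the optimal satisfaction probability in a communicating MDP to be 0 or 1.

For general specifications, the agent must compare probabilities that may be arbitrarily close. Average reward measures success per unit of time, so it tends to prefer a quick strategy to a slightly more reliable slow one. An exact translation has to eliminate this bias.

### 1.2 Limitations of a Tuned Penalty

The threshold for $c$ depends on how rare failures can be, which the learner does not know. Discounted translations have similar thresholds (Hahn et al. 2019; Bozkurt et al. 2020). Le et al. (2024) avoid thresholds with a machine that remembers the set of transitions observed so far. That machine has exponentially many states, and its product is not communicating.

### 1.3 Contributions

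1. We give an exact, parameter-free, polynomial-time translation from **all** ω-regular objectives to average reward that preserves communication (Theorem 4.6). Kazemi et al. pose the translation problem for arbitrary good-for-MDP automata and solve it for absolute liveness with a tuned penalty.
2. For absolute liveness, a simpler machine gives their conclusion with no constant to choose (Theorem 4.1).
3. We extend the translation to lexicographic ω-regular and mean-payoff objectives (Theorem 5.2). It is exact and parameter-free whenever the optimal satisfaction probability is 0 or 1, which includes absolute liveness. Otherwise it meets any prescribed accuracy in all environments.
4. We show that the machine must grow with the environment, and that the accuracy parameter in the last case cannot be removed (Theorem 6.2).

| Translation | Specifications | Tuning to the MDP | Machine size | Communicating product |
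|---|---|---|---|---|
| Kazemi et al. | absolute liveness | needed | that of the automaton | yes |
| Le et al. | all | none | exponential | no |
| Theorem 4.6 | all | none | polynomial | yes |

### 1.4 Organization

Section 2 fixes notation and states the problems. Section 3 develops reward machines that calibrate themselves. Sections 4 and 5 apply them to qualitative and lexicographic objectives, and Section 6 proves the lower bounds. Section 7 reviews related work, and Section 8 concludes.

## 2 Preliminaries and Problem Statement

### 2.1 The Environment

An MDP $\mathcal M=(S,s_0,A,T,AP,L)$ has finite sets of states and actions, an initial state, a transition function and a labeling $L:S\to2^{AP}$. Its *signature* consists of everything except $T$, and includes the set $Z$ of enabled state–action pairs. The learner knows the signature only.

An *end-component* is a nonempty set of state–action pairs that is closed under successors and strongly connected. An MDP is *communicating* if every state can be reached from every other.

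There are $d=|Z||S|$ *triples* $e=(z,t)\in Z\times S$. Write $p_e=T(z)(t)$, and let
$$E=\{e:p_e>0\},\qquad p=\min_{e\in E}p_e,\qquad \kappa=2/p\ge2 .$$
Two further unknown quantities are central:
$$\Lambda_j=\sum_{e\in E}(2/p_e)^j\quad(j\ge1),\qquad\qquad \theta=\tfrac12\prod_{e\in E}p_e .$$
They satisfy
$$\kappa^j\le\Lambda_j\le\kappa^{j+d},\qquad \theta\ge\kappa^{-d}.\tag{2.1}$$

### 2.2 Quantitative Objectives: Reward Machines

The *gain* of a strategy is the lower limit of its expected average reward. A strategy is *optimal* if it maximizes the gain from every state, and *positional* if it is pure and stationary. When the optimal gain is the same in all states, an *optimal class* is a recurrent class of a positional strategy that has this gain. All recurrent classes of an optimal positional strategy are then optimal.

A *reward machine* $\mathcal R$ has a finite state set $U$ and an initial state $u_0$. In each $(s,u)\in S\times U$ it offers a finite nonempty set of *options*, which represent its nondeterminism. At each step the agent chooses an action and an option. The machine reads the option and the transition $(s,a,s')$, may toss a fair coin, changes state, and pays a rational reward.

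The product $\mathcal M\times\mathcal R$ is the resulting MDP on the states reachable from $(s_0,u_0)$. It can be run on the fly from observed transitions.

### 2.3 Qualitative Objectives: Büchi Automata

Let $\mathcal A=(2^{AP},Q,q_0,\delta,F)$ be a nondeterministic Büchi automaton with accepting transitions $F$, completed with a rejecting sink if necessary. The product $\mathcal M\times\mathcal A$ has state set $V=S\times Q$ and initial state $v_0=(s_0,q_0)$. Put $n=|V|$.

A *product action* at $(s,q)$ is a pair $\alpha=(a,q')$ with $(s,a)\in Z$ and $q'\in\delta(q,L(s))$. It leads to $(t,q')$ with probability $T(s,a)(t)$, and it is *accepting* if $(q,L(s),q')\in F$. An end-component is accepting if it contains an accepting action.

For a strategy $\pi$ of $\mathcal M$, let $P(\pi)$ be the probability that the labeled run from $s_0$ is in the language of $\mathcal A$. Let $P^*=\max_\pi P(\pi)$. We assume that $\mathcal A$ is *good for MDPs* (GFM): for every finite MDP, $P^*$ equals the maximal probability of taking accepting actions infinitely often in the product. Every ω-regular language has such an automaton (Hahn et al. 2020).

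### 2.4 Problem Statements

A *translation* consists of a reward machine $\mathcal R$ and a *read-out* $\sigma\mapsto\sigma^\downarrow$, which turns positional strategies of the product into strategies of $\mathcal M$. Neither may depend on $T$. The product must be communicating whenever $\mathcal M$ is. The read-out plays the role of the policy map in the reductions of Alur et al. (2022).

**Problem 1 (Parameter-Free Translation).** Given a signature and $\mathcal A$, find a translation such that $P(\sigma^\downarrow)=P^*$ for every communicating $\mathcal M$ with that signature and every optimal positional strategy $\sigma$ of $\mathcal M\times\mathcal R$.

Given also a rational reward function $\rho:Z\times S\to[0,1]$, let $\mathrm{Avg}(\pi)$ be the gain of $\pi$ from $s_0$ under $\rho$. Put $\mathrm{Avg}^*=\sup\{\mathrm{Avg}(\pi):P(\pi)=P^*\}$.

**Problem 2 (Lexicographic Translation).** Find a translation that also ensures $\mathrm{Avg}(\sigma^\downarrow)=\mathrm{Avg}^*$.

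### 2.5 Average-Reward Reinforcement Learning

We use four known facts about finite MDPs.

**(F1)** Under any strategy, the pairs taken infinitely often almost surely form an end-component (de Alfaro 1997).

**(F2)** Suppose that the MDP is communicating, or that every positional strategy has one recurrent class. Then the Bellman equation
$$g+h(x)=\max_\alpha\Big\{r(x,\alpha)+\sum_{x'}\Pr(x'\mid x,\alpha)\,h(x')\Big\}$$
has a solution. For every solution, $g$ is the optimal gain and all greedy positional strategies are optimal (Puterman 1994, Chapters 8–9). The *slack* of an action is the amount by which it falls short of the maximum.

**(F3)** Given such a solution, $h(x_m)+\sum_{i<m}(r_i-g+\mathrm{slack}_i)$ is a martingale with bounded increments under any strategy. By the martingale strong law, the upper limit of the empirical average reward is almost surely at most $g$. The average converges to $g$ if the steps with positive slack have density zero.

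**(F4)** In a communicating MDP, Differential Q-learning (Wan, Naik, and Sutton 2021) converges almost surely to a compact set of solutions of the action-value Bellman equation, under the step-size and update-frequency conditions of Wan, Yu, and Sutton (2024). These hold, for example, with uniformly random behavior and step size $1/m$ at the $m$-th update of a pair. A strategy that is greedy infinitely often is greedy for a limit point, so the greedy strategies are eventually optimal.

## 3 Reward Machines Calibrated by the Environment

This section supplies two tools: payments that scale with the unknown probabilities, and a clock that the agent cannot influence.

An *amount* is an expression $\mu_0+\sum_{j=1}^k\mu_j\Lambda_j$ with rational coefficients. Its value depends on $T$, but the expression does not. In size bounds, the index $k$ is written in unary.

**Calibration pass.** Given $\mu_1,\dots,\mu_k$, the machine treats the pairs $z\in Z$ in a fixed order. While treating $z$, it ignores every transition that is not an execution of $z$. It stores the outcome $t$ of the first execution and sets a counter to 0. At each later execution it does the following:

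- If the counter equals $k-j$ with $1\le j\le k$, it pays $2^j\mu_j$.
- It increments the counter if the outcome is $t$, and resets it to 0 otherwise.

When the counter reaches $k+1$, the machine turns to the next pair.

**Lemma 3.1 (Calibration).** *Under every strategy, a pass almost surely makes finitely many nonzero payments. If the pass is completed almost surely, its expected total payment is $\sum_{j=1}^k\mu_j\Lambda_j$. If $\mathcal M$ is communicating, uniformly random actions complete the pass in finite expected time from every reachable configuration.*

*Proof.* Under any strategy, successive executions of $z$ have independent outcomes with law $T(z)$. The stored triple $e=(z,t)$ has been observed, so $p_e>0$, and the number of executions needed has finite mean. This gives the first and last claims.

An execution at counter value $k-j$ starts an attempt that reaches $k+1$ with probability $p_e^{j+1}$. After a failed attempt, the counter must pass through $k-j$ again. The expected number of executions at this value is therefore $p_e^{-(j+1)}$. Since $e$ is stored with probability $p_e$, the expected payment for index $j$ is
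$$2^j\mu_j\sum_{e\in E}p_e\,p_e^{-(j+1)}=\mu_j\Lambda_j.\qquad\square$$

Next we let the machine draw samples from any pair, at a cost in time that is the same for all pairs.

**Definition 3.2 (Program).** A *program* $\mathcal P$ has finitely many nodes, one of them initial. Each node has its own finite nonempty set of options, and each option $o$ names a pair $z_o\in Z$. Choosing $o$ draws $t\sim T(z_o)$ and an independent fair bit $\xi$. The program then earns an amount $r(o,t,\xi)$ and moves to a node $f(o,t,\xi)$. We write $\mathcal P[T]$ for the resulting MDP on the reachable nodes.

**Lemma 3.3 (Simulation).** *From $\mathcal P$ one can compute in polynomial time a reward machine $\mathcal R$, whose states include the nodes, with the following property. If $\mathcal M$ and $\mathcal P[T]$ are communicating, then so is $\mathcal M\times\mathcal R$. Moreover, for every optimal positional strategy of the product, the options it chooses at the states $(s_0,x)$, for nodes $x$, form a strategy of $\mathcal P[T]$ that has an optimal class.*

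*Proof.* Write all amounts with the same $k$. Since $1\le\Lambda_j\le\Lambda_k$, we can make them all positive by adding one multiple of $\Lambda_k$, computed from the coefficients. This does not change the optimal classes.

The machine starts at the initial node and simulates each step by a *round*:

1. At a node, it records the chosen option $o$.
2. It waits for one execution of each pair in turn. At $z_o$ it stores the outcome $t$ and tosses $\xi$.
3. It runs a calibration pass for the amount $r(o,t,\xi)$.
4. It waits for a transition into $s_0$, pays the constant term of the amount, and enters $f(o,t,\xi)$.

Every round can be completed, and a round that is completed almost surely has the successor law and expected reward of the simulated step. The initial product state can therefore be reached from every reachable state. So the product is communicating.

The duration of a round is determined by the transitions of $\mathcal M$, through a rule that does not involve $o$. Let $D\in[1,\infty)$ be the infimum of its expectation over all strategies of $\mathcal M$. Let $g>0$ be the optimal gain of $\mathcal P[T]$. Combining optimal options with nearly fastest rounds shows that the optimal gain of the product is at least $g/D$.

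Now take a recurrent class of an optimal positional strategy. If it contained no node, its gain would be 0 by Lemma 3.1. So it contains nodes, and they form a recurrent class of the induced strategy of $\mathcal P[T]$, with some gain $g'\in(0,g]$. By the Markov renewal-reward theorem, the gain in the product is $g'/D'$, where $D'\ge D$ is the mean duration of a round in the class. From $g'/D'\ge g/D$ we get $g'=g$. $\square$

We now introduce the clock. The agent predicts the outcome of each step, and correct predictions are thinned so that they count at a fixed rate.

**Definition 3.4 (Clocked Model).** A *clocked model* $\mathcal G$ has a finite state set $Y$ and an initial state $y_0$. Each state has its own finite nonempty set of *moves*, and each move $c$ names a pair $z_c\in Z$. The model specifies successors $f(c,t,\xi,\gamma)\in Y$ and amounts $r(c,t,\xi,\gamma)$, for $t\in S$ and bits $\xi,\gamma$.

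In the MDP $\mathcal G[T]$ on $Y$, an action is a move $c$ together with a *prediction* $(\hat t,\hat\xi)$ such that $\hat e=(z_c,\hat t)\in E$. A step draws $t\sim T(z_c)$ and an independent fair bit $\xi$. If $(t,\xi)\neq(\hat t,\hat\xi)$, then $\gamma=0$. Otherwise $\gamma=1$ with probability $\prod_{e\in E\setminus\{\hat e\}}p_e$. A step with $\gamma=1$ is a *hit*.

Clocked models have two basic properties.

**(C1)** Every action produces a hit with probability exactly $\theta$. Under every strategy, the hits thus form an independent Bernoulli($\theta$) sequence. At a hit, the prediction is correct.

**(C2)** Every possible outcome $(t,\xi,\gamma)$ has probability at least $\kappa^{-(d+1)}$. Indeed, a hit has probability $\theta$, and an unpredicted outcome has probability at least $p/2$. A correct prediction without a hit is possible only if some factor $p_e$ is below 1, and hence at most $1-p$. Its probability is then at least $p^2/2$.

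The definition uses the unknown set $E$, which a machine of polynomial size cannot store. The machine instead asks the agent about one triple at a time, and makes false answers unprofitable.

**Lemma 3.5 (Preservation of Communication and Optimality).** *Let $\mathcal G$ be a clocked model, and let $\ell,k\ge1$ be given in unary. Suppose that, for every $T$,*

1. *any $\ell$ consecutive hits, from any state, pass through $y_0$; and*
2. *all amounts have absolute value at most $\kappa^k$.*

*Then one can compute in polynomial time a reward machine $\mathcal R$, whose states include $Y$, such that the following holds for every communicating $\mathcal M$. The product $\mathcal M\times\mathcal R$ is communicating. For every optimal positional strategy $\sigma$ of the product, let $\hat\sigma(y)$ be its option at $(s_0,y)$. Started at $y_0$, the strategy $\hat\sigma$ uses only actions of $\mathcal G[T]$ and attains the optimal gain of $\mathcal G[T]$.*

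*Proof.* We build a program and apply Lemma 3.3. Put $j=k+(d+1)\ell+3$.

*The program.* The initial node is $y_0$. One step of $\mathcal G$ becomes a *sweep* of $d+1$ steps. At a node $y\in Y$, the agent chooses a move $c$ and any prediction $(\hat t,\hat\xi)\in S\times\{0,1\}$. The program draws $(t,\xi)$ for $z_c$, and sets $\gamma=1$ if the prediction is correct and $\gamma=0$ otherwise.

The program then spends one step on each triple $e=(z,t')$. The agent declares $e$ *present* or *absent*, and for the predicted triple only *present* is offered. After the declaration, a sample $t''\sim T(z)$ is drawn. Declaring *absent* has no effect. Declaring *present* earns
$$\Lambda_{j+d+1}\mathbf 1[t''=t']-\Lambda_j ,$$
and it sets $\gamma=0$ if $t''\ne t'$ and $e$ is not the predicted triple. The last step of the sweep also earns $r(c,t,\xi,\gamma)$ and moves to $f(c,t,\xi,\gamma)$.

A node records only $c$, the prediction, $t,\xi,\gamma$ and the position in the sweep, so the size is polynomial. A sweep in which all declarations are true reproduces a step of $\mathcal G[T]$. From any node, one can finish the current sweep and then reach $y_0$ by truthful sweeps. Hence $\mathcal P[T]$ is communicating.

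*The cost of a false declaration.* Declaring $e$ present earns $\beta_e=p_e\Lambda_{j+d+1}-\Lambda_j$ in expectation. For $e\notin E$ this is $-\Lambda_j$. For $e\in E$, (2.1) gives $\beta_e\ge2\kappa^{j+d}-\Lambda_j\ge\Lambda_j$.

Let $\beta=\sum_{e\in E}\beta_e$. Truthful declarations earn $\beta$ per sweep in expectation. If a sweep contains a false declaration with probability $\varepsilon$, its declarations earn at most $\beta-\varepsilon\Lambda_j$.

*The benefit of a false declaration.* By assumption 1 and (C1), every strategy of $\mathcal G[T]$ reaches $y_0$ in expected time at most $\ell\theta^{-\ell}$, from every state. So (F2) gives a Bellman solution $(g,h)$ on all of $Y$, with $|g|\le\kappa^k$. Following a greedy strategy until $y_0$ shows that $|h(y)-h(y_0)|\le2\kappa^k\ell\theta^{-\ell}$. Therefore
$$\Delta:=2\kappa^k+\max h-\min h\;\le\;6\ell\kappa^{k+d\ell}\;<\;\kappa^j\;\le\;\Lambda_j .$$

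Fix a positional strategy of the program. Consider a sweep from $y$ to a random node $y'$, which contains a false declaration with probability $\varepsilon_y$. We claim that
$$\mathbb E[r(c,t,\xi,\gamma)+h(y')]\le g+h(y)+\varepsilon_y\Delta .$$
If the predicted triple is in $E$, couple the sweep with the truthful one that has the same move, prediction and samples. Their outcomes differ with probability at most $\varepsilon_y$, and the claim follows from the Bellman equation. Otherwise $\varepsilon_y=1$, and the claim follows from the definition of $\Delta$.

*Conclusion.* Adding the two bounds gives
$$\mathbb E[\text{reward of the sweep}+h(y')]\le\beta+g+h(y)-\varepsilon_y(\Lambda_j-\Delta).$$
Average this over the stationary law of the nodes of $Y$ in a recurrent class. The class has gain at most $(\beta+g)/(d+1)$, with equality only if all its $\varepsilon_y$ vanish. Truthful greedy play attains this bound.

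An optimal class of $\mathcal P[T]$ is therefore truthful. Its nodes in $Y$ form a recurrent class of $\mathcal G[T]$ with gain $g$, which contains $y_0$ by assumption 1. Lemma 3.3 completes the proof. $\square$

## 4 Average-Reward RL for Qualitative Objectives

We now solve Problem 1. For absolute liveness, calibration alone suffices, and the learned strategy is deployed unchanged.

**Construction for absolute liveness.** Like the machine of Kazemi et al., the machine $\mathcal R^{\rm al}$ follows $\mathcal A$, pays 1 for each accepting transition, and offers a restart option. A restart triggers a calibration pass for the amount $-\Lambda_n$. The machine then waits for a transition into $s_0$ and enters $q_0$.

**Theorem 4.1 (Absolute Liveness without Tuning).** *Let $\mathcal A$ accept an absolute liveness specification, and let $\mathcal M$ be communicating. Then $\mathcal M\times\mathcal R^{\rm al}$ is communicating. Every optimal positional strategy, run on $\mathcal M$ with $\mathcal R^{\rm al}$ as its memory, satisfies the specification with probability $P^*$.*

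*Proof.* By Lemma 3.1, $(s_0,q_0)$ can be reached from every state of the product, which gives communication. If $P^*=0$ there is nothing more to prove. Otherwise some accepting end-component is reachable in $\mathcal M\times\mathcal A$, and the optimal gain is positive.

Consider a recurrent class of a positional strategy. If it avoids $V$, its gain is 0 by Lemma 3.1. If it contains a restart, then from each of its states in $V$ a restart occurs within $n$ steps with probability at least $p^n$. The accepting transitions between two restarts thus earn at most $np^{-n}<\Lambda_n$ in expectation, and the gain is negative.

Hence every optimal class lies in $V$, has no restart, and contains an accepting action. Almost surely a suffix of the run is accepted by $\mathcal A$. By absolute liveness, so is the whole run. $\square$

For other specifications, the duration of an attempt distorts the comparison between strategies.

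**Example 4.2.** Suppose that one action decides a reach-avoid task in one step and succeeds with probability $0.5$. Another takes $1/\eta$ steps on average and succeeds with probability $0.6$. If attempts are repeated with an overhead of $D$ steps, the success rates are $0.5/(1+D)$ and $0.6/(1/\eta+D)$. For every fixed $D$, the wrong action wins when $\eta$ is small.

**Construction for general specifications.** We define a clocked model $\mathcal G_{\mathcal A}$ out of *phases*. Put $N=2n$. A phase maintains a simulated state $v=(s,q)\in V$ and a *streak*, which starts at 0. Its moves are the product actions $(a,q')$ at $v$, and such a move names the pair $(s,a)$. The outcome $(t,\xi,\gamma)$ has two effects:

- If $\xi=1$, the simulated state becomes $(t,q')$. If $\xi=0$, it is unchanged and the step is *idle*.
- A hit increments the streak, and any other step resets it to 0.

The phase ends when the streak reaches $N$. By (C1), its length has the same law under all strategies, with mean $\tau\le N\theta^{-N}$.

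The model repeats *trials*, each of which starts at $y_0$ and has three parts.

1. **Stem.** A phase starts at $v_0$. Its final state $w$ is stored as the *anchor*.
2. **Claim.** In one step, whose outcome is ignored, the agent chooses $b\in\{0,1\}$ and earns $b$.
3. **Loop.** A phase starts at $w$. A flag records whether an accepting action is taken in a non-idle step. If $b=1$, the phase must end in $w$ with the flag set. Failing to do so is a *violation* and costs $\Lambda_k$.

The model has $|Y|=O(n^3)$ states, and we take $k=(d+1)|Y|+1$. Any $2N+1$ consecutive hits pass through $y_0$, and the amounts are bounded by $\kappa^{k+d}$. Let $\mathcal R_{\mathcal A}$ be the machine given by Lemma 3.5.

**Read-out.** To *replay* a phase of $\hat\sigma$ in $\mathcal M$, keep a state $y\in Y$ in memory. Let $\hat\sigma(y)$ have move $(a,q')$ and prediction $(\hat t,\hat\xi)$.

1. Set $\xi=\hat\xi$.
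2. If $\xi=1$, play $a$ and observe the successor $t$. If $\xi=0$, set $t=\hat t$ without acting.
3. Update $y$ by the outcome $(t,\xi,\gamma)$, where $\gamma=1$ exactly when $(t,\xi)=(\hat t,\hat\xi)$.

The strategy $\sigma^\downarrow$ replays the stem and looks up the claim. If $b=1$, it replays the loop again and again. If $b=0$, or if the recipe ever fails to prescribe an action, it plays fixed default actions.

For $\hat\sigma$ as in Lemma 3.5, replays have the following property.

**(R)** Every memory update has positive probability under $\hat\sigma$ in $\mathcal G[T]$. Each update is a hit with probability at least $p/2$, so a replayed phase has finite expected length. Both statements remain true if step 1 draws $\xi$ with a fair coin.

**Lemma 4.3 (Steering and Returning).**

1. *Suppose that each state of $V'\subseteq V$ has a nonempty set of allowed product actions, all with successors in $V'$. Suppose that $\Gamma\subseteq V'$ is reachable from each state of $V'$ by allowed actions. Then a phase that starts in $V'$ can be played with allowed actions so that it almost surely ends in $\Gamma$. The same holds for states extended by the flag.*
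2. *If a phase starts in $w$ and almost surely ends in $w$, then the pairs $(v,\alpha)$ that it uses with positive probability form an end-component containing $w$.*

*Proof.* (1) Outside $\Gamma$, play the first action of a shortest allowed path to $\Gamma$, and predict a non-idle step along that path. Inside $\Gamma$, play any allowed action and predict an idle step. A hit then reduces the distance to $\Gamma$ or keeps it at zero. The last $N$ steps are hits, and all distances are less than $N$, even with the flag.

(2) Each successor of a used pair is entered with positive probability. Either the phase continues there, or it ends there and the successor is $w$. So the set of used pairs is closed under successors. Each of its states is reached from $w$, and leads back to $w$, through used pairs. $\square$

The stem is analyzed by the classical method of optimal stopping. Call $W:V\to\mathbb R$ *superharmonic* if no product action increases its expectation. Let $V_{\rm ec}$ be the set of states in end-components. Given $u:V_{\rm ec}\to[0,\infty)$, let $W$ be the pointwise infimum of the superharmonic functions that dominate $u$ on $V_{\rm ec}$.

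These functions are nonnegative, since $V_{\rm ec}$ is reached almost surely. So $W$ is nonnegative, superharmonic and dominates $u$. Call an action *conserving* if it preserves the expectation of $W$, and put
$$\Gamma=\{v\in V_{\rm ec}:W(v)=u(v)\}.$$

**Lemma 4.4 (Optimal Stopping).** *The function $W$ is constant on each end-component. Every state has a conserving action, and $\Gamma$ is reachable from every state by conserving actions.*

*Proof.* In an end-component, the states where $W$ is minimal are closed under the component's actions, so $W$ is constant on it.

Let $H$ be the set of states from which conserving actions cannot reach $\Gamma$. Conserving actions do not leave $H$, and $W>u$ on $H\cap V_{\rm ec}$. For small $\eta>0$, the function $W-\eta\mathbf 1_H$ is therefore superharmonic and dominates $u$. Minimality of $W$ forces $H=\emptyset$.

In particular, states outside $\Gamma$ have conserving actions. So do states in $\Gamma$, because they lie in end-components. $\square$

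**Lemma 4.5 (Optimal Gain and Optimal Probability).** *Let $\mathcal M$ be communicating. Then $P(\sigma^\downarrow)=P^*$ for every optimal positional strategy $\sigma$ of $\mathcal M\times\mathcal R_{\mathcal A}$.*

*Proof.* Let $u$ be 1 on the states of accepting end-components and 0 on the rest of $V_{\rm ec}$. Along any run of $\mathcal M\times\mathcal A$, the value of $W$ is a nonnegative supermartingale. By (F1) and the GFM property, $P^*\le W(v_0)$.

Under a positional strategy of $\mathcal G_{\mathcal A}[T]$, the trials are independent and identically distributed. Their mean length is $2\tau+1$, whatever the strategy. By Lemma 3.5, $\hat\sigma$ therefore maximizes the expected reward of a trial. We proceed in four steps.

*1. Some strategy earns $W(v_0)$ per trial.* By Lemmas 4.3(1) and 4.4, the stem can be steered into $\Gamma$ with conserving actions. Claim $b=u(w)$. If $b=1$, steer the loop inside an accepting end-component containing $w$, so that it ends in $w$ with the flag set. There is no violation, and optional stopping gives $\mathbb E[b]=\mathbb E[W(w)]=W(v_0)$.

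*2. The strategy $\hat\sigma$ has no violations.* Otherwise, a shortest path from $y_0$ to a violation has at most $|Y|$ steps and lies within one trial. By (C2), the expected cost of violations in a trial is at least $\kappa^{-(d+1)|Y|}\Lambda_k\ge2$. The expected reward is then negative, which contradicts step 1.

*3. The stem of $\hat\sigma$ is conserving.* Let $w$ be an anchor that occurs with positive probability. If $b=1$ there, step 2 and Lemma 4.3(2) place $w$ in an accepting end-component. So $b\le W(w)$ in all cases, and
$$W(v_0)\le\mathbb E[b]\le\mathbb E[W(w)]\le W(v_0).$$
Equality holds throughout. Hence $b=W(w)$ at every such anchor, and every action used with positive probability in the stem is conserving.

*4. The read-out is optimal.* By (R), the replayed stem ends almost surely, uses only conserving actions, and reaches only anchors with $b=W(w)$. The value of $W$ is a bounded martingale along the replay, so the replay finds $b=1$ with probability $W(v_0)$.

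In that case, (R) and step 2 show that every replayed loop takes an accepting action and returns to $w$. The run is then accepted almost surely. Thus $P(\sigma^\downarrow)\ge W(v_0)\ge P^*$. $\square$

Lemmas 3.5 and 4.5, together with (F4), give the main result.

**Theorem 4.6 (Exact Parameter-Free Translation).** *From a signature and any GFM Büchi automaton $\mathcal A$, the machine $\mathcal R_{\mathcal A}$ is computable in polynomial time. For every communicating MDP $\mathcal M$ with that signature:*

1. *The product $\mathcal M\times\mathcal R_{\mathcal A}$ is communicating and can be run on the fly.*
2. *The read-out of every optimal positional strategy is a pure strategy with $O(|S|^3|Q|^3)$ memory states whose satisfaction probability is exactly $P^*$.*
3. *If Differential Q-learning is run as in (F4) on one trajectory of the product, then almost surely, from some time on, the read-out of every greedy positional strategy has satisfaction probability $P^*$.*

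## 5 Average-Reward RL for Lexicographic Objectives

We turn to Problem 2. For $\lambda\ge0$, define
$$J_\lambda(\pi)=\lambda P(\pi)+\mathrm{Avg}(\pi),\qquad J(\lambda)=\sup_\pi J_\lambda(\pi).$$
We will maximize $J_\lambda$ exactly, for a weight $\lambda$ that the machine calibrates.

For an end-component $C$ of $\mathcal M\times\mathcal A$, let $g(C)$ be its optimal gain under $\rho$. Let $\mathrm{acc}(C)\in\{0,1\}$ indicate whether it is accepting. A *target* for $v$ is a pair $(B,C)$, where $C$ is an end-component and $B$ is an optimal class of $C$ that contains $v$.

Every $v\in V_{\rm ec}$ has a target. Following shortest paths to $v$ within an end-component gives a recurrent class $B$ containing $v$, and we may take $C=B$. Let $u_\lambda(v)$ be the largest value of $g(C)+\lambda\,\mathrm{acc}(C)$ over the targets for $v$, and define $W_\lambda$ from $u_\lambda$ as before. By Lemma 4.4,
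$$W_\lambda\ge g(C)+\lambda\,\mathrm{acc}(C)\quad\text{on every end-component }C.\tag{5.1}$$

**Lemma 5.1 (Weighted Value).** *We have $J(\lambda)=W_\lambda(v_0)$. There is a $\lambda_0$ such that, for $\lambda>\lambda_0$, every maximizer of $J_\lambda$ has satisfaction probability $P^*$. If $P^*\in\{0,1\}$, one can take $\lambda_0=p^{-n}$.*

*Proof.* The definitions above and Lemma 4.4 apply equally to the product of $\mathcal M$ with a deterministic Muller automaton for the language. There, an end-component is accepting if the runs that take exactly its pairs infinitely often are accepted. The following two observations hold in both products.

(a) Every strategy of the product satisfies $\lambda\Pr(\text{acceptance})+\mathrm{Avg}\le W_\lambda(v_0)$. Indeed, by (F1), (F3) and (5.1), the sum of $\lambda\mathbf 1[\text{acceptance}]$ and the upper limit of the average reward is almost surely at most the limit of $W_\lambda$ along the run. Now take expectations, using Fatou's lemma and the supermartingale property.

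(b) Let a *plan* be a positional strategy that almost surely reaches some set of states, together with a target for each state of that set. Let $\bar P$ and $\bar g$ be the expectations of $\mathrm{acc}(C)$ and $g(C)$ for the first target reached. Following shortest conserving paths to $\Gamma$ gives a plan with $\lambda\bar P+\bar g=W_\lambda(v_0)$.

Every plan is approximated by finite-memory strategies. After reaching the target $(B,C)$, play at each step a uniformly random action of $C$ with probability $\eta$. Otherwise follow a positional strategy of $C$ that leads to $B$ and plays its actions. All pairs of $C$ are then taken infinitely often. As $\eta\to0$ the gain tends to $g(C)$, because the unperturbed chain has a unique stationary law. So the acceptance probability is $\bar P$, and the gain tends to $\bar g$.

In the deterministic product, (a) and (b) show that $J(\lambda)$ is approached by finite-memory strategies $\pi$ whose memory is determined by the states visited. Apply the GFM property to the finite Markov chain induced by such a $\pi$. It gives a strategy of $\mathcal M\times\mathcal A$ with acceptance probability $P(\pi)$ and gain $\mathrm{Avg}(\pi)$. So (a) gives $J(\lambda)\le W_\lambda(v_0)$ in $\mathcal M\times\mathcal A$, and (b) gives the reverse inequality.

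It also follows that $J$ is the maximum of the finitely many affine functions $\lambda\bar P+\bar g$ given by plans in $\mathcal M\times\mathcal A$. Since $\lambda P^*\le J(\lambda)\le\lambda P^*+1$, the function $J$ is affine with slope $P^*$ on some interval $(\lambda_0,\infty)$. If $\pi$ maximizes $J_\lambda$ at a point of this interval, the line $\lambda'\mapsto J_{\lambda'}(\pi)$ lies below $J$ and touches it there. Its slope $P(\pi)$ is therefore $P^*$.

Suppose that $P^*=1$. A plan with $\bar P<1$ reaches a rejecting target along a path of fewer than $n$ steps, so $\bar P\le1-p^n$. For $\lambda>p^{-n}$, its value is less than $\lambda\le J(\lambda)$. Hence $\lambda_0=p^{-n}$ works. The case $P^*=0$ is immediate. $\square$

**Reward machine construction.** Fix an integer $K\ge1$, written in binary, and put $\lambda=K\Lambda_n$. We modify the trial of Section 4. The claim now earns nothing, and a fourth part follows the loop.

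4. **Payoff.** A phase starts at $w$. Each step, idle or not, earns $\rho(z,t)+b\lambda$, where $z$ is the pair named by the move and $t$ is the sample. Ending anywhere other than $w$ is a violation.

Apart from violations, the expected reward of a trial is at most $\tau(1+\lambda)\le\kappa^{k'}$, where
$$k'=(d+1)N+n+d+1+\lceil\log_2K\rceil .$$
Each violation now costs $\Lambda_k$, with $k=(d+1)|Y|+k'+1$ for the enlarged state set $Y$. Any $3N+1$ consecutive hits pass through $y_0$, and the amounts are bounded by $\kappa^{k+d}$. Lemma 3.5 gives a machine $\mathcal R_{\mathcal A,\rho,K}$.

The read-out first replays the stem. Then, for $m=1,2,\dots$, it replays the loop once if $b=1$, and replays the payoff phase $m$ times. In payoff phases it draws $\xi$ with a fair coin. Increasingly rare visits to accepting transitions are a standard device, also used by Kazemi et al., who show that infinite memory can be necessary.

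**Theorem 5.2 (Lexicographic Optimality).** *The machine $\mathcal R_{\mathcal A,\rho,K}$ is computable in polynomial time. For every communicating $\mathcal M$, the product is communicating, and each of its optimal positional strategies $\sigma$ satisfies*
$$\mathrm{Avg}(\sigma^\downarrow)\ge\mathrm{Avg}^*\qquad\text{and}\qquad P(\sigma^\downarrow)\ge P^*-1/K .$$
*If $P^*\in\{0,1\}$, then $\sigma^\downarrow$ is lexicographically optimal already for $K=1$. For each fixed $\mathcal M$, it is lexicographically optimal for all sufficiently large $K$.*

*Proof.* Lemma 3.5 gives the running time and communication. All strategies have mean trial length $3\tau+1$, so $\hat\sigma$ maximizes the expected reward of a trial. We show that $\sigma^\downarrow$ maximizes $J_\lambda$.

Consider a payoff phase that uses only pairs of an end-component $C$ and almost surely returns to its start. Let $(g(C),h)$ solve the Bellman equation of $C$. A step is idle with probability $1/2$, so $(g(C),2h)$ solves the equation for the simulated dynamics, with the same slacks. Optional stopping in (F3) gives
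$$\mathbb E\Big[\sum\rho\Big]=\tau\,g(C)-\mathbb E\Big[\sum\mathrm{slack}\Big],\tag{5.2}$$
where the sums range over the phase.

*1. Some strategy earns $\tau W_\lambda(v_0)$ per trial.* Steer the stem into $\Gamma$ with conserving actions, and take a target $(B,C)$ that attains $u_\lambda(w)$. Claim $b=\mathrm{acc}(C)$, and if $b=1$ steer the loop inside $C$. Steer the payoff phase back to $w$ inside $B$. The end-component $B$ has one action per state, so its slacks vanish, and $g(B)=g(C)$. By (5.2), the phase earns $\tau u_\lambda(w)=\tau W_\lambda(w)$, whose expectation is $\tau W_\lambda(v_0)$.

*2. The structure of $\hat\sigma$.* As in Lemma 4.5, a possible violation would make the expected reward negative, so $\hat\sigma$ has none. For an anchor $w$ that occurs, let $C_w$ consist of the pairs used in the payoff phase, together with those used in the loop if $b=1$. By Lemma 4.3(2), $C_w$ is an end-component, and it is accepting if $b=1$.

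By (5.2) and (5.1), the expected reward of a trial is at most
$$\tau\,\mathbb E[g(C_w)+\lambda b]\le\tau\,\mathbb E[W_\lambda(w)]\le\tau W_\lambda(v_0).$$
Step 1 forces equality throughout. So the stem is conserving, $g(C_w)+\lambda b=W_\lambda(w)$ at every anchor that occurs, and all pairs used in the payoff phase have zero slack in $C_w$.

*3. The read-out.* By (R), the replayed stem is conserving, and afterwards the run stays in $C_w$. If $b=1$, the run is accepted almost surely.

Given $w$, the numbers of actual steps in replayed payoff phases are independent and identically distributed, with positive finite mean. The same holds for replayed loops. The first $m$ loops are accompanied by $m(m+1)/2$ payoff phases, so loop steps almost surely have density zero. By (F3), the average reward converges to $g(C_w)$. Taking expectations under the read-out,
$$J_\lambda(\sigma^\downarrow)\ge\mathbb E[g(C_w)+\lambda b]=\mathbb E[W_\lambda(w)]=W_\lambda(v_0)=J(\lambda).$$

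Since $J(\lambda)\ge\lambda P^*+\mathrm{Avg}^*$, we obtain
$$1\ge\mathrm{Avg}(\sigma^\downarrow)-\mathrm{Avg}^*\ge\lambda\big(P^*-P(\sigma^\downarrow)\big)\ge0 .$$
As $\lambda\ge K$, both stated inequalities follow. The remaining claims follow from Lemma 5.1 and $\lambda>Kp^{-n}$. $\square$

Absolute liveness specifications have $P^*\in\{0,1\}$ in communicating MDPs (Kazemi et al. 2026). For them, Theorem 5.2 solves Problem 2 with $K=1$, in place of the two environment-dependent thresholds required by that paper.

## 6 Limits of Parameter-Free Translations

Our machines depend on the signature, and Theorem 5.2 retains an accuracy parameter when $0<P^*<1$. Both features are unavoidable. The arguments also apply to machines with silent transitions, such as those of Kazemi et al.

**Lemma 6.1 (Common Optimal Strategy).** *Fix a reward machine, and let $T_\eta\to T$ as $\eta\downarrow0$. Suppose that all the products have the same state set, and that the product for $T$ is communicating. Then some positional strategy is optimal both for $T$ and for some $T_\eta$ with $\eta>0$.*

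*Proof.* For small $\eta$, each transition of the product for $T$ keeps at least half of its probability. These products are therefore communicating, with uniformly bounded expected travel times under uniformly random play. Summing the Bellman inequality along such trips bounds $\max h_\eta-\min h_\eta$ uniformly, for solutions $(g_\eta,h_\eta)$.

Normalize $h_\eta$ at one state. Choose a sequence $\eta\to0$ along which the solutions converge and one positional strategy is always greedy. The limit solves the Bellman equation for $T$, and the same strategy is greedy for it. Apply (F2). $\square$

**Theorem 6.2 (Lower Bounds).** *For each $m\ge1$, there is a signature with three states and $m+1$ actions on which:*

1. *every translation that solves Problem 1 for $a\,\mathsf U\,b$ has at least $m/3$ machine states; and*
2. *every machine with the guarantees of Theorem 4.1 for the absolute liveness specification $\mathsf{FG}\,a\wedge\mathsf{GF}\,b$ has at least $m/3$ states.*

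*Moreover, there are a four-state signature and a reward function for which no translation solves Problem 2 for $\mathsf{XG}\,a$.*

*Proof.* Take states $s_0,s_+,s_-$ with labels $\{a\},\{a,b\},\emptyset$. The last two always return to $s_0$. The actions at $s_0$ are $0,\dots,m$, and each stays at $s_0$ with positive probability.

For each of the first two claims we define communicating transition functions $T^1,\dots,T^m$ with increasing supports. The state set of the product depends only on the support and is monotone in it. It suffices to show that this set grows strictly at every stage, since then $3|U|\ge m$.

Suppose that the set is the same for $T^i$ and $T^{i+1}$. Lemma 6.1 gives a positional $\sigma$ that is optimal for $T^i$ and for some $T_\eta=(1-\eta)T^i+\eta T^{i+1}$.

(1) In $T^i$, an action $j\le i$ leaves $s_0$ with probability $1/2$. On leaving, it enters $s_+$ with probability $j/(m+1)$ and $s_-$ otherwise. Actions $j>i$ never leave.

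To be optimal for $T^i$, the read-out must play action $i$ with positive probability before first leaving $s_0$. It then does so under $T_\eta$ as well. There, optimality requires leaving through action $i+1$ only, a contradiction.

(2) In $T^i$, action $j$ can enter $s_+$ exactly when $j\le i$, and can enter $s_-$ exactly when $j<i$. Thus $P^*=1$ at every stage.

Under $T_\eta$, a recurrent class $B$ reached by $\sigma$ uses no action $j\le i$ at $s_0$. Under $T^i$, the set $B$ is still closed under $\sigma$, and $\sigma$ has optimal gain there. Redirect all other states toward $B$, which is possible because the product is communicating. The result is an optimal positional strategy for $T^i$ that sees $b$ only finitely often, a contradiction.

For the last claim, take states $s_0,s_1,s_2,s_3$, of which only $s_1$ and $s_2$ are labeled $a$. In each state other than $s_0$, the agent may stay or return to $s_0$. Staying in $s_2$ earns 1, and all other transitions earn 0. At $s_0$, the first action enters $s_1$ with probability $1/2+\eta$, and the second enters $s_2$ with probability $1/2$. Both otherwise enter $s_3$.

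For $\eta>0$, a lexicographically optimal strategy must start with the first action. For $\eta=0$, a strategy that does so and attains $P^*=1/2$ has gain at most $1/2$, whereas starting with the second action allows gain 1. The support is the same for all $\eta\in[0,1/2)$. By Lemma 6.1, one strategy would have to be lexicographically optimal in both cases, which is impossible. $\square$

## 7 Related Work

**Average-Reward RL for Formal Specifications.** The closest work is that of Kazemi et al. (2026). The two translation problems, the requirement of preserving communication and the restart option in Theorem 4.1 come from that paper. Their qualitative machine reads only labels and is much smaller than ours. Theorem 6.2 shows that a machine of that size cannot be parameter-free. They also treat fairness specifications in weakly communicating MDPs, which we do not.

Alur et al. (2022) formalized reductions between RL objectives and proved impossibility results for discounted rewards and for machines that read only labels. Le et al. (2024) gave an exact translation to average reward. It applies to all finite MDPs and needs no read-out, but it has exponential size and generally produces multichain products, which they solve through a sequence of discounted problems. On communicating MDPs, Theorem 4.6 gives one communicating problem of polynomial size.

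**Learning in the Limit.** Asymptotically optimal learning is known for ω-regular objectives (Le et al. 2024) and for reachability (Palasamudram et al. 2026). Chang and Bansal (2026) give a model-free, episodic algorithm for reachability in MDPs without nonterminal end-components. Our contribution is the translation, which makes any convergent learner for communicating average-reward MDPs applicable. Sample bounds independent of the transition probabilities are impossible for general temporal objectives (Alur et al. 2022; Yang, Littman, and Carbin 2022).

**Mean Payoff under ω-Regular Constraints.** Křetínský, Pérez, and Raskin (2018) obtain near-optimal mean payoff with high probability while satisfying a parity condition during learning. They assume that the support and a lower bound on the positive probabilities are known. We assume neither, and our guarantees concern the learned strategy only.

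**Probabilistic Techniques.** Estimating inverse probabilities by waiting times goes back to inverse sampling (Haldane 1945). Extracting an event of fixed probability from each transition is in the spirit of the splitting constructions of Nummelin (1978) and Athreya and Ney (1978). The Hoffman–Veinott transformation (see Feinberg and Huang 2019) equalizes horizons in transient MDPs, using the transition probabilities. Our clock does so from samples alone, with the support elicited from the agent by bets.

## 8 Conclusion

Every ω-regular objective on communicating MDPs has an exact, parameter-free translation to average reward that has polynomial size and preserves communication. The same holds with a secondary mean-payoff objective whenever the optimal satisfaction probability is 0 or 1, and it fails for lexicographic objectives in general.

The learning guarantees are asymptotic. The expected duration of a calibration pass can be exponential in the input size, and the product is larger than a table of the transition probabilities. We therefore make no claim of practical efficiency. It remains open whether exact translations exist whose travel times are polynomial in the input size, in $1/p$ and in the travel times of the environment.
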